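# Approximate Eigenvalue Decompositions with a Few Block Householder Reflectors: The Optimal Number of Products for Spectra without Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix that is cheap to multiply by a vector usually has a dense eigenbasis. We ask how many products with the matrix are needed to apply an orthonormal basis that diagonalizes it up to error $\epsilon$ in the 2-norm. Suppose that the $n$ eigenvalues lie in $[-1,1]$ and that every subinterval of length $\epsilon/10$ contains at least $\mu\epsilon n$ of them, where $\mu\epsilon n$ exceeds a fixed power of $\log n$. We build such a basis from block Householder reflectors. In exact arithmetic, it is applied to inverse polynomial precision with $1/(\mu\epsilon^2)$ products and $n/(\mu\epsilon^3)$ other operations, up to powers of $\log n$. For small $\mu$ and $\epsilon$, the number of products is optimal for this class up to such powers, even among adaptive algorithms that store $(\mu\epsilon^2n)^2$ arbitrary bits about the matrix. For normalized Gaussian symmetric matrices, small $\epsilon\ge n^{-1/3}$ and $\epsilon^4n^2$ stored bits, the optimal number is $1/\epsilon^2$ in the same sense.

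## I. Introduction

The fast Fourier transform gives every circulant matrix an eigenbasis that is about as cheap to use as the matrix itself. To obtain something similar for a general symmetric $S\in\mathbb R^{n\times n}$, Rusu [1] proposed approximations $\bar S=\bar U\,\mathrm{diag}(\bar s)\bar U^T$ in which $\bar U$ is a product of signs and $h$ Householder reflectors. The aim was to manipulate $\bar S$ and its eigenbasis in about $n\log n$ operations. Such an $\bar S$ differs from a diagonal matrix by rank at most $2h$, which limits what it can approximate.

Products of Givens rotations have been used for the same purpose, especially for graph Fourier transforms [2], [3]. These greedy methods do not guarantee small error at nearly linear cost, and a generic orthonormal matrix needs at least of order $n^2/\log n$ rotations [4]. Butterfly methods rely on an underlying geometry [5]. General eigensolvers run in nearly matrix multiplication time and return a dense basis [6], [7]. With about $1/\epsilon$ products with $S$, one can apply a polynomial filter of resolution $\epsilon$ or, for large $n$, estimate the eigenvalue distribution [8]. Neither gives the coordinates of a vector in an orthonormal basis.

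In this paper the transform may call $S$ itself, and we count these calls. We require an orthonormal $\bar U\in\mathbb R^{n\times n}$ with

$$\|S-\bar U\,\mathrm{diag}(\bar s)\bar U^T\|_2\le\epsilon. \tag{1}$$

No direction is exempt from (1), and the transform has no redundancy. We call $S$ *$(\mu,\epsilon)$-gapless* if $\|S\|_2\le1$ and every subinterval of $[-1,1]$ of length $\epsilon/10$ contains at least $\mu\epsilon n$ eigenvalues. With $\tilde O$ hiding powers of $\log n$ only, our main results are the following.

- **Upper bound (Result 4).** If $S$ is $(\mu,\epsilon)$-gapless and $\mu\epsilon n$ exceeds a fixed power of $\log n$, then $\tilde O(1/(\mu\epsilon^2))$ products suffice to apply $\bar U$ or $\bar U^T$. Apart from a random seed, only $\tilde O(1/\epsilon)$ bits are stored. A more general bound depends on the histogram of the eigenvalues.
- **Lower bound (Result 6).** For small $\mu$ and $\epsilon$, this number is optimal up to powers of $\log n$ among algorithms that reach inverse polynomial precision, access $S$ by products, and store at most $(\mu\epsilon^2n)^2$ bits about it. For normalized Gaussian symmetric matrices, order $1/\epsilon^2$ products are needed even with $\epsilon^4n^2$ stored bits.

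For Gaussian matrices, then, an orthonormal eigenbasis costs the square of what a filter of the same resolution costs.

We use several known ideas. Block reflectors are studied in [9], and they are the constrained products $I-2\tilde U\tilde U^T$ of [1]. Our subspaces follow the continuous QR algorithm, or Toda flow [10], and we move bases between nearby projectors as in [11]. The pole expansion is of the type in [12]. The random transform builds on [13], and its analysis is inspired by the barrier method [14]. A qualitative relative of the upper bound, not used here, is the classification of self-adjoint elements of C\*-algebras up to approximate unitary equivalence [15].

The lower bound adapts the change of variables behind Jarzynski's identity [16]. It also uses the rotational invariance arguments of matrix-vector complexity [17], [18], and the device of guessing stored bits and repeating a test [19]. A recent reduction from spectral sums to another matrix-vector problem appears in [20]. We know of no earlier version of either of our bounds.

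Section II constructs a fast random orthonormal matrix. Section III turns it into an approximate eigenbasis, Section IV proves the lower bounds, and Section V gives applications.

Throughout, $n$ is sufficiently large, $0<\epsilon\le1$, logarithms are natural, and $\|\cdot\|$ is the 2-norm. The letters $c,C$ denote positive constants. "With high probability" (w.h.p.) means with failure probability below any prescribed inverse power of $n$, on which the constants may depend. Union bounds over polynomially many events are implicit. Arithmetic is exact.

## II. A Fast Random Orthonormal Matrix

We need a fast orthonormal matrix whose leading columns are in general position with respect to a given matrix, with an almost optimal quantitative bound. Put $\gamma=1/\log n$.

### A. The mixing step

Let $T$ be the orthonormal discrete cosine transform of size $\nu\le n$. Its entries are at most $\sqrt{2/\nu}$ in magnitude. A *mixing matrix* is $M=M_1DM_2^T$ with $M_i=D_i\Pi_iT$. Here $D,D_1,D_2$ are random sign diagonals and $\Pi_1,\Pi_2$ are random permutations, all independent. The matrix $M$ is applied in $O(\nu\log\nu)$ operations, and $M^T$ has the same law as $M$.

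We use four standard facts, in which the $\xi_i$ are independent random signs and all dimensions are at most $n$.

- For fixed $G$, w.h.p. $|\xi^TG\xi-\mathrm{tr}\,G|\le C\|G\|_F\log n$ [21].
- If $X=\sum_i a_{i\pi(i)}$ with $a_{ij}\in[0,1]$ and $\pi$ a uniform permutation, then $\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-t^2/(4\mathbb EX+2t)}$ [22].
- W.h.p. $\|\sum_i\xi_iG_i\|^2\le C\log n\cdot\max\{\|\sum_iG_iG_i^T\|,\|\sum_iG_i^TG_i\|\}$ [23].
- If $\xi'$ is an independent copy of $\xi$, then $\mathbb P(\|\sum_{i\ne j}\xi_i\xi_jG_{ij}\|>t)\le C\,\mathbb P(\|\sum_{i\ne j}\xi_i'\xi_jG_{ij}\|>t/C)$ [24].

**Result 1.** There is $L=O(\log^5n)$, $L\ge1$, such that for fixed $A,B\succeq0$, w.h.p.

$$\|A^{1/2}(\nu M^TBM-\mathrm{tr}(B)I)A^{1/2}\|\le\gamma\|A\|\,\mathrm{tr}\,B+L\|B\|\,\mathrm{tr}\,A. \tag{2}$$

*Proof.* Let $\tilde B=M_1^TBM_1$ and $X=M_2^TA^{1/2}$. The matrix in (2) is $X^TD(\nu\tilde B-\mathrm{tr}(B)I)DX$. The first two facts, together with $\|B\|_F^2\le\|B\|\,\mathrm{tr}\,B$, give

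$$|\nu\tilde B_{ii}-\mathrm{tr}\,B|\le C\log n\sqrt{\|B\|\,\mathrm{tr}\,B}\quad\text{for all }i,$$

and the same holds for $M_2^TAM_2$ with $A$ in place of $B$.

Write $|\cdot|_r$ for the largest row norm, and let $B_0$ be the off-diagonal part of $\tilde B$. Then

$$\|B_0\|\le\|B\|,\qquad \nu|B_0|_r^2\le C\|B\|\,\mathrm{tr}(B)\log n,\qquad \nu|X|_r^2\le C\,\mathrm{tr}(A)\log n.$$

By the fourth fact, for the off-diagonal part it suffices to bound $X^TD'Z$, where $Z=B_0DX$ and $D'$ is an independent copy of $D$. The third fact gives the following bounds, each up to a factor $C\sqrt{\log n}$:

$$\|X^TD'Z\|\lesssim\|X\||Z|_r+|X|_r\|Z\|,\qquad |Z|_r\lesssim|B_0|_r|X|_r,\qquad \|Z\|\lesssim\|B\||X|_r+|B_0|_r\|X\|.$$

Set $\alpha=\|A\|\,\mathrm{tr}\,B$ and $\alpha'=\|B\|\,\mathrm{tr}\,A$. The diagonal and off-diagonal parts together contribute at most $C\log^2n\,(\sqrt{\alpha\alpha'}+\alpha')\le\gamma\alpha+L\alpha'$. ∎

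Let $\Phi$ consist of the first $p$ columns of $M$. For fixed $G\succeq0$, w.h.p.

$$\|\nu\Phi^TG\Phi-\mathrm{tr}(G)I\|\le\gamma\,\mathrm{tr}\,G+Lp\|G\|, \tag{3}$$

$$\|\nu G^{1/2}\Phi\Phi^TG^{1/2}-pG\|\le\gamma p\|G\|+L\,\mathrm{tr}\,G, \tag{4}$$

$$|\nu\,\mathrm{tr}(\Phi^TG\Phi)-p\,\mathrm{tr}\,G|\le p(\gamma\,\mathrm{tr}\,G+L\|G\|). \tag{5}$$

These follow by applying (2) to $M$, to $M^T$, and to each column of $\Phi$ separately.

### B. One elimination step

Let $F$ be symmetric, let $Q$ be an orthogonal projector, and write $Q^\perp=I-Q$. We follow the inertia of $F-Q^\perp$ through two operations.

*Rescaling.* For $a>0$ let $\psi_a(f)=f/(f+a(1-f))$. Then

$$\psi_a(F)-Q^\perp=(F+a(I-F))^{-1}(F-Q^\perp)(Q+aQ^\perp).$$

If $F+a(I-F)\succ0$, the rank stays constant as the parameter moves from $1$ to $a$. Hence the inertia is unchanged.

*Elimination.* Suppose that $Q\Phi=\Phi$ and $A=\Phi^TF\Phi\succ0$. The matrix $F_1=F-F\Phi A^{-1}\Phi^TF$ vanishes on the range of $\Phi$, and we restrict it to the orthogonal complement. By the Schur complement formula, the inertia of $F-Q^\perp$ is that of $F_1-Q^\perp$ on this complement, plus $p$ positive eigenvalues.

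Write $G=G_+-G_-$ for the positive and negative parts of a symmetric matrix. We track

$$W=F-F^2,\qquad\Psi=\mathrm{tr}\,F,\qquad u=\mathrm{tr}\,W_-,\qquad v=\|W_-\|.$$

The last two quantities measure how far the spectrum of $F$ extends outside $[0,1]$.

**Result 2.** Let $F$ be fixed, with $F\preceq I$ or $F\succeq0$. Suppose that $v\le\gamma$, $Lu\le\gamma\Psi$ and $Lp\le\gamma\Psi$, and put $\tau=p/\Psi$. Then w.h.p. $A\succ0$, and elimination followed by a suitable rescaling gives a matrix with the same one-sided bound as $F$ and with

$$\Psi'=\Psi-p+O(\tau(u+L)),\quad u'\le(1+C\gamma\tau)u+CL\tau,\quad v'\le(1+C\gamma\tau)v+CLu/\Psi. \tag{6}$$

*Proof.* The spectrum of $F$ lies in $[-\gamma,1+\gamma]$. Also $\mathrm{tr}\,F_-\le u$ and $\mathrm{tr}\,F^2\le\Psi+u$. Applying (3) to $F_+$, $F_-$ and $F^2$ gives $A\succ0$ and

$$\Big\|\frac\Psi\nu A^{-1}-I\Big\|\le C\gamma,\qquad N:=A^{-1}\Phi^TF^2\Phi A^{-1}\preceq(1+C\gamma)\frac\nu\Psi I.$$

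Let $Y=I-\Phi A^{-1}\Phi^TF$. Then $F_1=FY=Y^TFY$, so $W_1:=F_1-F_1^2=Y^TWY$.

For $G=W_\pm$, put $\Xi=(\nu/\Psi)G^{1/2}\Phi\Phi^TG^{1/2}$ and $\Xi_1=G^{1/2}\Phi A^{-1}\Phi^TG^{1/2}$. Thus $\Xi_1$ lies between $(1-C\gamma)\Xi$ and $(1+C\gamma)\Xi$. By (4) and (5),

$$\|\Xi-\tau G\|\le\gamma\tau\|G\|+L\,\mathrm{tr}(G)/\Psi,\qquad|\mathrm{tr}\,\Xi-\tau\,\mathrm{tr}\,G|\le\tau(\gamma\,\mathrm{tr}\,G+L).$$

Since $G$ commutes with $F$, the nonzero eigenvalues of $Y^TGY$ are those of

$$G^{1/2}YY^TG^{1/2}=G-\Xi_1F-F\Xi_1+G^{1/2}\Phi N\Phi^TG^{1/2}. \tag{7}$$

First take $G=W_-$. Set $f_0=0$ if $F\preceq I$ and $f_0=1$ otherwise, and let $\sigma=1-2f_0$. On the range of $G$, the matrix $F$ is within $\gamma$ of $f_0I$. So (7) is at most $G+\sigma\Xi$ plus a matrix of 2-norm $O(\gamma\|\Xi\|)$ and trace norm $O(\gamma\,\mathrm{tr}\,\Xi)$. Because $W_1\succeq-Y^TW_-Y$, we obtain

$$\mathrm{tr}(W_1)_-\le(1+\sigma\tau+C\gamma\tau)u+CL\tau,\qquad\|(W_1)_-\|\le(1+\sigma\tau+C\gamma\tau)v+CLu/\Psi. \tag{8}$$

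Next take $G=W_+$ and let $\omega=\mathrm{tr}\,W_+$. From (7) we get $\mathrm{tr}\,W_1=\omega+O(\tau\omega+u+L)$, and the trace norm of $W_1$ is $O(\omega+u+L)$. Moreover,

$$\mathrm{tr}\,F_1=\Psi-p+\mathrm{tr}(A^{-1}\Phi^TW\Phi)=\Psi-p+(1+O(\gamma))\tau\omega+O(\tau(u+L)).$$

We have $f-\psi_a(f)=(a-1)f(1-f)/(1+(a-1)(1-f))$ and $\tau\le\gamma$. So, uniformly for $1\le a\le1+2\tau$,

$$\mathrm{tr}\,\psi_a(F_1)=\Psi-p+\big(1+\tau-a+O(\gamma\tau)\big)\omega+O(\tau(u+L)).$$

By continuity, some $a=1+\tau+O(\gamma\tau)$ gives the first estimate in (6).

Rescaling multiplies $f(1-f)$ by $a/(f+a(1-f))^2$. The matrix $F_1$ inherits the one-sided bound of $F$, and by (8) its eigenvalues outside $[0,1]$ are $f_0+O(\gamma)$. On these eigenvalues the factor equals $1-\sigma\tau+O(\gamma\tau)$. It cancels the term $\sigma\tau$ in (8), which proves the other two estimates. Rescaling also preserves the one-sided bound. ∎

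### C. The proposed orthonormal matrix

Let $L_1$ be a sufficiently large fixed power of $\log n$. Suppose we are given integers $0=r_0<r_1<\dots<r_K\le n$ and numbers $m_0=0,m_1,\dots,m_K$ such that

$$m_j\ge L_1^3,\qquad r_j-r_{j-1}\ge m_{j-1}+m_j\qquad(1\le j\le K). \tag{9}$$

Put $\theta=\gamma/(10L)$, $p_j=\lfloor\theta m_j\rfloor$ and $e_j=\theta p_j$.

Start with $\Omega=I$ and $\ell=0$. To *fix a block* of size $p$, replace $\Omega$ by $\Omega\,\mathrm{diag}(I_\ell,M)$ with a fresh mixing matrix $M$, and increase $\ell$ by $p$. In stage $j=1,\dots,K$, fix blocks of size

$$p=\min\{r_j-p_j-\ell,\ \lfloor\theta(r_j-p_j+e_j-\ell)\rfloor\}$$

until $\ell=r_j-p_j$, and then fix one block of size $p_j$.

Each stage has $O(\theta^{-1}\log n)$ blocks, so $\Omega$ and $\Omega^T$ cost $\tilde O(nK)$ operations. Let $Q_j$ be the projector onto the first $r_j$ columns of $\Omega$, and set

$$\rho_j=\sum_{i=1}^j\frac1{m_i(j-i+1)}.$$

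**Result 3.** Fix $j$ and a matrix $0\preceq F\preceq I$ such that

$$\mathrm{tr}(F-F^2)\ge m_j,\qquad|\mathrm{tr}\,F-r_j|\le m_j/8. \tag{10}$$

Fix $J\succ0$ commuting with $F$. Then w.h.p. $F-Q_j^\perp$ is invertible and

$$\|J^{1/2}(F-Q_j^\perp)^{-1}J^{1/2}\|\le L_1(\|J\|+\rho_j\,\mathrm{tr}\,J). \tag{11}$$

*Proof.* Let $\Delta$ be $J$ divided by the right side of (11). We prove two claims:

(a) $F-\Delta-Q_j^\perp$ has at least $r_j$ positive eigenvalues;

(b) $F+\Delta-Q_j^\perp$ has $n-r_j$ negative eigenvalues.

By congruence, they imply that $\Delta^{-1/2}(F-Q_j^\perp)\Delta^{-1/2}$ has no eigenvalue in $[-1,1]$. This gives (11).

Put $u_*=1/(L_1\rho_j)$. By (9), $L_1\le u_*\le m_j/L_1$. Also $\mathrm{tr}\,\Delta\le u_*$ and $\|\Delta\|\le1/L_1$. On $[0,1]$, both $\psi_{1/2}(f)-f$ and $f-\psi_2(f)$ are at least $f(1-f)/2$. By (10), a rescaling with $a\in[1/2,2]$ can therefore give $F\pm\Delta$ any trace within $m_j/4$ of $r_j$.

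For (a), rescale $F-\Delta\preceq I$ to trace $\Psi_0=r_j+m_j/4$. For (b), rescale $F+\Delta\succ0$ to trace $\Psi_0=r_j-p_j+e_j$. In both cases we start with $u=O(u_*)$ and $v=O(1/L_1)$.

Now apply Result 2 to the successive blocks, until $\ell=r_j$ in (a) and until $\ell=r_j-p_j$ in (b). Each mixing matrix is independent of the current matrix. By (9) and the choice of block sizes, every block processed in stage $i\le j$ satisfies

$$p\le4\theta(\Psi_0-\ell),\qquad\Psi_0-\ell\ge\max\{e_j,\ \tfrac12\theta^2(m_i+\dots+m_j)\}.$$

The inequality between the arithmetic and harmonic means gives

$$\sum_{i\le j}\frac1{m_i+\dots+m_j}\le\sum_{i\le j}\frac1{(j-i+1)^2}\sum_{l=i}^j\frac1{m_l}\le2\rho_j.$$

Summing over the blocks, we get $\sum p/(\Psi_0-\ell)=O(\log n)$ and $\sum1/(\Psi_0-\ell)=O(\theta^{-3}\rho_j\log n)$.

Suppose that the hypotheses of Result 2 and the bound $|\Psi-(\Psi_0-\ell)|\le e_j/2$ have held so far. Since $\gamma=1/\log n$, iterating (6) yields

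$$u=O(u_*),\qquad|\Psi-(\Psi_0-\ell)|=O(u_*\log n),\qquad v=O(L\theta^{-3}L_1^{-1}\log n).$$

For $L_1$ a large enough power of $\log n$, these estimates imply the same hypotheses and bound at the next block. By induction every pivot $A$ is positive definite. This proves (a).

In (b) we reach a positive definite matrix $F'$ with $\|F'\|\le2$ and $\mathrm{tr}\,F'\le3e_j/2$. One block $\Phi$ of size $p_j$ remains. By (4),

$$\|(\nu/p_j)F'^{1/2}\Phi\Phi^TF'^{1/2}-F'\|\le2\gamma+\tfrac32L\theta\le\tfrac12.$$

Let $\Pi$ be the projector onto the orthogonal complement of the range of $F'^{1/2}\Phi$. Then $\|\Pi F'\Pi\|\le1/2$. Eliminating $\Phi$ leaves $F'^{1/2}\Pi F'^{1/2}$, which has the same norm. On the remaining $n-r_j$ dimensions we have $Q_j^\perp=I$, so the remaining Schur complement is negative definite. This proves (b). ∎

## III. Approximation of Symmetric Matrices

Let $\|S\|\le1$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $K=\lceil5/\epsilon\rceil$ and partition $[-1,1]$ into equal intervals $I_1,\dots,I_K$, numbered from the top. Let $n_j$ be the number of eigenvalues in $I_j$. In this section we assume that every $n_j$ is at least $\log^{C_0}n$, for a sufficiently large constant $C_0$. In particular $K\le n$. The cost will be governed by

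$$R=K\sum_{i,j=1}^K\frac{n_i}{n_j(1+|i-j|)}. \tag{12}$$

### A. The proposed factorization

Let $P_j(s)$ be the orthogonal projector onto the range of $e^{sS}Q_j$, and set $P_0=0$, $P_{K+1}=I$ and $r_{K+1}=n$. These projectors are nested. Hence the differences $E_j(s)=P_j(s)-P_{j-1}(s)$ are mutually orthogonal projectors that sum to $I$. The columns $r_{j-1}+1,\dots,r_j$ of $\Omega$ form a basis $\Omega_j$ for the range of $E_j(0)$.

We carry these bases to $s=\beta:=8K\log n$ through the points

$$s_0=0,\qquad s_1=\tfrac14,\qquad s_{l+1}=\min\{\beta,\ s_l(1+1/(80\log n))\}.$$

We reach $s_h=\beta$ with $h=O(\log^2n)$.

Any two orthogonal projectors $E,E'$ satisfy

$$(E+E'-I)^2=I-(E-E')^2,\qquad(E+E'-I)E=E'(E+E'-I).$$

If $\|E-E'\|\le1/2$, then $\mathrm{sign}(E+E'-I)$ is therefore a symmetric orthonormal matrix, that is, a block Householder reflector. It maps the range of $E$ onto that of $E'$. We define

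$$H_{j,l}=\mathrm{sign}\big(E_j(s_{l-1})+E_j(s_l)-I\big),\qquad\bar U_j=H_{j,h}\cdots H_{j,1}\Omega_j,\qquad\bar U=[\bar U_1\ \cdots\ \bar U_{K+1}]. \tag{13}$$

The entries of $\bar s$ that belong to $\bar U_j$ equal $1-2(j-1)/K$.

Each projector has a formula that does not involve earlier values of $s$. For any *level* $t\in\mathbb R$, put $F=(I+e^{-2s(S-tI)})^{-1}$ and $W=F-F^2$. Whenever the inverse below exists,

$$P_j(s)=F+W^{1/2}(F-Q_j^\perp)^{-1}W^{1/2}. \tag{14}$$

To see this, let $\Gamma=e^{s(S-tI)}$, so that $W^{1/2}=F\Gamma^{-1}=(I-F)\Gamma$. If $(F-Q_j^\perp)z=W^{1/2}y$, then $y=\Gamma Q_jz-\Gamma^{-1}Q_j^\perp z$. These two terms are orthogonal, and they lie in the range of $P_j(s)$ and in its complement. So $P_j(s)y=\Gamma Q_jz$. Substituting for $y$ shows that $Fy+W^{1/2}z$ equals the same vector.

### B. The proposed factorization algorithm

It remains to choose the ranks and levels so that Result 3 applies.

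> **Algorithm 1 – Block Householder factorization**
>
> **Input:** the eigenvalues of $S$ and the accuracy $\epsilon$.
> **Output:** the parameters of (13) and (14).
>
> 1. Split each $I_j$ into $\lceil16\log n\rceil$ equal pieces. Set $k_j=\lfloor n_j/(2\lceil16\log n\rceil)\rfloor$ and $m_j=k_j/36$.
> 2. Choose $r_j$ so that $\lambda_{r_j-k_j+1},\dots,\lambda_{r_j+k_j}$ lie in one piece of $I_j$.
> 3. For each $j$ and each $s_l>0$, find the level $t$ for which $\mathrm{tr}\,F=r_j$.
> 4. Draw $\Omega$ as in Section II-C.

Step 2 is possible by the pigeonhole principle. Condition (9) holds because the chosen groups of indices are disjoint.

We check (10) for every $s\in(0,\beta]$. Write $r=r_j$, choose $t$ with $\mathrm{tr}\,F=r$, and let $f_1\ge\dots\ge f_n$ be the eigenvalues of $F$. Then

$$\sum_{i\le r}(1-f_i)=\sum_{i>r}f_i=:\chi.$$

A piece has length at most $1/\beta$, so $f_i/(1-f_i)$ varies by a factor of at most $e^2$ within the chosen group. If $f_r\ge1/2$, the first sum shows that $\mathrm{tr}\,W\ge\chi/2$, and the second shows that $\chi\ge k_j/9$. If $f_r<1/2$, the two sums exchange roles. In both cases $\mathrm{tr}\,W\ge2m_j$. Thus (10) holds, even after $t$ is rounded to $O(\log n)$ bits.

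Condition (10) also locates the level:

$$|t-\lambda_{r_j}|\le(\log n)/s. \tag{15}$$

Otherwise, either $f_i\le n^{-2}$ for all $i\ge r$, or $1-f_i\le n^{-2}$ for all $i\le r$. In either case $\mathrm{tr}\,W\le|\mathrm{tr}\,F-r|+2/n<m_j$, a contradiction.

### C. Bound on the accuracy and the cost

**Result 4.** Suppose that $\|S\|\le1$ and $n_j\ge\log^{C_0}n$ for all $j$. Then w.h.p. (13) defines an orthonormal matrix that satisfies (1). For every $x$, the vectors $\bar Ux$ and $\bar U^Tx$ can be computed to within $n^{-5}\|x\|$ using $\tilde O(R)$ products with $S$ and $\tilde O(nR/\epsilon)$ other operations. The stored data consist of $\tilde O(1/\epsilon)$ bits that depend on $S$ and $\tilde O(n/\epsilon)$ random bits.

In particular, if $S$ is $(\mu,\epsilon)$-gapless and $\mu\epsilon n\ge\log^{C_0}n$, the cost is $\tilde O(1/(\mu\epsilon^2))$ products and $\tilde O(n/(\mu\epsilon^3))$ other operations.

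*Proof.* **Localization.** Take a grid in $[1/4,\beta]$ of polynomial size and spacing at most $n^{-2}$ that contains $s_1,\dots,s_h$. Result 3 with $J=I$ gives $\|(F-Q_j^\perp)^{-1}\|\le n^2$ for every $j$ and every grid point.

Let $\Pi^+,\Pi^0,\Pi^-$ be the spectral projectors of $S$ above, on and below the interval with center $\lambda_{r_j}$ and radius $8(\log n)/s$. By (15), on the ranges of $\Pi^\pm$ we have $W^{1/2}\preceq n^{-7}I$, and $F$ is within $n^{-14}$ of $\Pi^+$. So (14) gives

$$\|P_j(s)-\Pi^+-\Pi^0P_j(s)\Pi^0\|=O(n^{-5}). \tag{16}$$

**Orthonormality.** The projector $P=P_j(s)$ has derivative $(I-P)SP+PS(I-P)$, whose norm is $\|SP-PS\|\le1$. By (16), this norm is at most $16(\log n)/s+O(n^{-5})$ at grid points. Between grid points it changes by at most $2n^{-2}$. It is therefore at most $20(\log n)/s$ on all of $[1/4,\beta]$.

It follows that $\|P_j(s_l)-P_j(s_{l-1})\|\le1/4$ and $\|E_j(s_l)-E_j(s_{l-1})\|\le1/2$ for every $l$. Hence $\bar U_j$ is an orthonormal basis for the range of $E_j(\beta)$, and $\bar U$ is orthonormal.

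**Accuracy.** We have $\bar S=-I+\frac2K\sum_{j=1}^KP_j(\beta)$. At $s=\beta$ the radius above is $1/K$. We use only that $\lambda_{r_j}$ is within $1/K$ of $I_j$. By (16), up to errors $O(n^{-5})$,

$$\mathbf 1\{S>1-2(j-2)/K\}\preceq P_j(\beta)\preceq\mathbf 1\{S\ge1-2(j+1)/K\}.$$

Summing over $j$ gives $\|S-\bar S\|\le4/K+O(n^{-5})\le\epsilon$.

**A rational approximation.** Fix $j$ and $s=s_l>0$. By (15), $|t|=O(\log n)$. Put $J(x)=1/(|x-t|+1/s)$. For any fixed inverse power $\eta$ of $n$, we claim that there are $N=O(\log^2n)$ pairs of complex numbers $c_i,z_i$, of modulus $O(\log n)$, such that for all $x\in[-1,1]$

$$\Big|\frac1{1+e^{-2s(x-t)}}-\sum_{i=1}^N\frac{c_i}{z_i-x}\Big|\le\eta,\qquad|z_i-x|\ge c\Big(|c_i|+\frac1{J(x)}\Big). \tag{17}$$

The function $1/(1+e^{-2z})$ is analytic and bounded on $|\mathrm{Im}\,z|\le1+|\mathrm{Re}\,z|$. Let $y_0=1+s(1+|t|)$. Apply Cauchy's formula at $y=s(x-t)$, integrating over the boundary of

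$$\{z:\ |\mathrm{Im}\,z|\le(1+|\mathrm{Re}\,z|)/2,\ \ |\mathrm{Re}\,z|\le2y_0\}.$$

On this contour $|z-y|\ge c(1+|z|+|y|)$. Split the contour into $O(\log n)$ segments, each of length at most a small constant times $1+|z|$. The integrand is analytic and $O(1/(1+|z|))$ on a disk around each segment whose radius is twice the segment's length. Gauss–Legendre quadrature with $O(\log n)$ nodes per segment thus reaches error $\eta$, with weights bounded by the segment lengths. Returning to the variable $x$ proves (17).

**The cost of one projector.** Let $Z=\mathrm{diag}(S-z_1I,\dots,S-z_NI)$, and let $B$ be the block column with blocks $\sqrt{c_i}\,I$. Consider

$$\mathcal K=\begin{bmatrix}-Q_j^\perp&B^T\\B&Z\end{bmatrix}.$$

Its norm is $\tilde O(1)$. A product with $\mathcal K$ or its adjoint takes $\tilde O(1)$ real products with $S$ and $\tilde O(nK)$ other operations. The Schur complement of $Z$ is $\tilde F-Q_j^\perp$, where $\|\tilde F-F\|\le\eta$, and

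$$\mathcal K^{-1}=\begin{bmatrix}0&0\\0&Z^{-1}\end{bmatrix}+\begin{bmatrix}I\\-Z^{-1}B\end{bmatrix}(\tilde F-Q_j^\perp)^{-1}\begin{bmatrix}I&-B^TZ^{-1}\end{bmatrix}.$$

By (17), $\|Z^{-1}\|\le Cs$, and each block of $Z^{-1}B$ is a function of $S$ bounded in modulus by $CJ^{1/2}$. Also $1\le CJ(x)\log n$ on $[-1,1]$. Replacing $\tilde F$ by $F$ changes the middle inverse by $O(n^4\eta)$. Result 3 with $J=J(S)$ now gives

$$\mathrm{cond}(\mathcal K)=\tilde O\big(s+\rho_j\,\mathrm{tr}\,J(S)\big).$$

By (15) and $s\le\beta$, we have $J(x)\le CK\log n/(1+|i-j|)$ for $x\in I_i$. Hence $\mathrm{cond}(\mathcal K)=\tilde O(\kappa_j)$, where

$$\kappa_j=K+K\rho_j\sum_{i=1}^K\frac{n_i}{1+|i-j|}.$$

Conjugate gradients on the normal equations apply $\mathcal K^{-1}$ to inverse polynomial precision in $\tilde O(\kappa_j)$ iterations. The first block of $\mathcal K^{-1}$ supplies the inverse in (14). The functions that define $F$ and $W^{1/2}$ are analytic and bounded in a strip of width $1/\beta$, so Chebyshev expansions of degree $\tilde O(K)$ apply them. Thus $P_j(s_l)$ costs $\tilde O(\kappa_j)$ products.

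**The total cost.** The series for $(I-(E-E')^2)^{-1/2}$ applies each reflector with $O(\log n)$ uses of the projectors. So an application of $\bar U$ or $\bar U^T$ uses each index $j$ only $\tilde O(1)$ times. All intermediate errors are amplified by at most a fixed power of $n$, so inverse polynomial accuracy in each step suffices.

Finally, we use $m_l\ge cn_l/\log n$, $R\ge K^2$ and

$$\sum_{j=1}^K\frac1{(1+|i-j|)(1+|j-l|)}\le\frac{C\log K}{1+|i-l|}.$$

Together they give $\sum_j\kappa_j=\tilde O(R)$. The stored parameters are the $r_j$, the $k_j$ and the $Kh$ levels. In the gapless case every $n_j\ge\mu\epsilon n$, so $R\le C(\log K)/(\mu\epsilon^2)$. ∎

**Remark (a nearly linear set-up).** Suppose that $S$ is $(\mu,\epsilon)$-gapless and $n\ge(\mu\epsilon^2)^{-2}$. Then the exact eigenvalues are not needed. With $\tilde O(\delta^{-1}(1+\delta^{-2}/n))$ products, the method of [8] w.h.p. approximates the eigenvalue distribution to within $\delta$ in Wasserstein distance. This gives sorted $\tilde\lambda_i\in[-1,1]$ with $\sum_i|\lambda_i-\tilde\lambda_i|\le\delta n$.

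Take $\delta=c\mu\epsilon^2/\log^2n$ and run Algorithm 1 on $\tilde\lambda$. The middle third of $I_j$ contains at least $\mu\epsilon n$ true eigenvalues, so $I_j$ contains at least $\mu\epsilon n/2$ of the $\tilde\lambda_i$. Hence $\delta n\le m_j/(8\beta)$. The functions whose traces appear in (10) are $\beta$-Lipschitz, so (10) holds for $S$.

Also $|\lambda_{r_j}-\tilde\lambda_{r_j}|\le2/\beta\le1/K$, since otherwise $k_j$ indices would each have error above $1/\beta$. The proof above therefore applies, with $\rho_j=\tilde O(1/(\mu\epsilon n))$. The whole factorization is found with $\tilde O(1/(\mu\epsilon^2))$ products and $n\cdot\mathrm{poly}((\log n)/(\mu\epsilon))$ other operations. ∎

## IV. Lower Bounds on the Number of Products

### A. The computational model

A *$(q,b)$-scheme* has an unlimited random seed, independent of $S$. For every seed and every string of $b$ bits, it specifies a vector $\bar s$ and two measurable procedures. Each procedure takes a vector, makes at most $q$ adaptive products with $S$, and returns a vector. All other computation is free and may be nonlinear.

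The scheme *handles* $S$ if there are a string and an orthonormal $\bar U$ such that (1) holds and the two procedures return $\bar U^Tx$ and $\bar Ux$ to within $n^{-5}\|x\|$ for all $x$. The string may depend arbitrarily on $S$ and on the seed. Result 4 gives a scheme with $b=\tilde O(1/\epsilon)$.

The idea of the lower bound is that an eigenbasis with error $\epsilon$ certifies a log-determinant with error of order $\epsilon^2$ per dimension. Checking a claim this precise takes many products, even with the stored bits.

### B. A test for the log-determinant

Let $G\succ0$, let $D\succ0$ be diagonal, and let $\mathcal E,\mathcal D:\mathbb R^n\to\mathbb R^n$ be measurable. Draw a standard Gaussian vector $g$ and an independent vector $\zeta$ uniform in the ball of radius $\sigma=n^{-2}$. Put $y=Gg$ and $z=\mathcal E(y)+\zeta$. The test with threshold $\vartheta$ accepts if

$$\|\mathcal D(z)-y\|\le(1+1/n)\sigma\quad\text{and}\quad\tfrac12\big(\|D^{-1}z\|^2-\|g\|^2\big)+\log\det D\le\vartheta. \tag{18}$$

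**Result 5.** (i) For any $\mathcal E$ and $\mathcal D$, the test accepts with probability at most $\exp(1+\vartheta-\log\det G)$.

(ii) Suppose that the spectra of $G$ and $D$ lie in $[1/2,10]$ and that $\|G-UDU^T\|_F\le\Delta$ for an orthonormal $U$. Suppose that $\mathcal E$ and $\mathcal D$ apply $U^T$ and $U$ with relative error at most $n^{-4}$. If $\vartheta\ge\log\det G+C(\Delta^2+1)$, then the test accepts with probability at least $1/2$.

*Proof.* (i) Let $p_G$ and $p_D$ be the centered Gaussian densities with covariances $G^2$ and $D^2$. The second condition in (18) says that $p_G(y)\le e^\vartheta p_D(z)/\det G$. Given $y$, the density of $z$ is at most $1/V$, where $V$ is the volume of the ball of radius $\sigma$. So the acceptance probability is at most

$$\frac{e^\vartheta}{\det G}\int p_D(z)\,\frac{\mathrm{vol}\{y:\|y-\mathcal D(z)\|\le(1+1/n)\sigma\}}V\,dz\le\frac{e^{1+\vartheta}}{\det G}.$$

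(ii) Let $A=GUD^{-2}U^TG$. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and $\|A-I\|_F=O(\Delta)$. The variable $\frac12g^T(A-I)g$ has variance $O(\Delta^2)$ and mean

$$\tfrac12\mathrm{tr}(A-I)\le\tfrac12\log\det A+O(\Delta^2)=\log\det G-\log\det D+O(\Delta^2).$$

When $\|g\|\le2\sqrt n$, the first condition in (18) holds and $\|D^{-1}z\|^2=g^TAg+o(1)$. Chebyshev's inequality completes the proof. ∎

### C. The bounds

**Result 6.** There are absolute constants $c,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.

(a) Let $S=(X+X^T)/\sqrt{8n}$, where $X$ has independent standard Gaussian entries. If a $(q,b)$-scheme handles $S$ with probability at least $1/2$, then

$$q+1\ge c\min\Big\{\frac1{\epsilon^2},\ \frac n{\sqrt{b+1}}\Big\}.$$

(b) Let $1/(\epsilon n)\le\mu\le1/100$. If a $(q,b)$-scheme handles each $(\mu,\epsilon)$-gapless matrix with probability at least $1/2$, then

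$$q+1\ge\frac c{\log^2n}\min\Big\{\frac1{\mu\epsilon^2},\ \frac n{\sqrt{b+1}}\Big\}.$$

*Proof.* **The common argument.** In each case we run the test with $G=\varphi(S)$ and $D=\varphi(\mathrm{diag}(\bar s))$ for a suitable positive function $\varphi$. Let $q'\ge1$ bound the number of products in one run, and let $\Delta$ be as in Result 5(ii). We show that

$$q'\ge\frac{cn}{\Delta^2+\sqrt{b+1}}. \tag{19}$$

Put $k=\lfloor c_0n/q'\rfloor$ for a small constant $c_0$. If $k\le C(\Delta^2+1)$, then (19) holds. Otherwise we give two laws $\mathbb P_0,\mathbb P_1$ for $S$, and fix a seed, a string and a threshold, with the following properties. The constants $c_1,C_1$ do not depend on $c_0$.

1. On a set of $\mathbb P_0$-probability at least $2^{-b-2}$, the test accepts with probability at least $1/2$.
2. Outside a set of $\mathbb P_1$-probability at most $e^{-c_1k^2}$, it accepts with probability at most $e^{-c_1k}$.
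3. For any $N\le c_0n$ adaptive products, the likelihood ratio $\mathcal L=d\mathbb P_0/d\mathbb P_1$ of the transcript satisfies $\mathbb E_1\mathcal L^2\le e^{C_1Nk^2/n}$.

Run the test $k$ times independently on the same $S$. This uses at most $c_0n$ products. By the Cauchy–Schwarz inequality, applied to the event that all runs accept,

$$\big(2^{-b-2}\,2^{-k}\big)^2\le2e^{-c_1k^2}e^{C_1c_0k^2}.$$

For $c_0\le c_1/(2C_1)$, this forces $k\le C\sqrt{b+1}$, and (19) follows.

**Case (a).** Let $\mathbb P_0$ be the law of $S$ and $\mathbb P_1$ the law of $S+(k/n)I$. Take $\varphi(x)=1+x+x^2/2\ge1/2$, and use the procedures of the scheme as $\mathcal E$ and $\mathcal D$. Then $q'=2q+2$. If $S$ is handled and $\|S\|\le2$, Result 5(ii) applies with $\Delta^2=C\epsilon^2n$.

The function $\log\varphi$ is 1-Lipschitz on $\mathbb R$. Hence $\Lambda=\log\det\varphi(S)$ is an $O(1)$-Lipschitz function of $X$ under either law. By Gaussian concentration, it deviates from its mean by $x$ with probability at most $2e^{-cx^2}$.

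The derivative of $\log\varphi$ is positive on $(-1,\infty)$. The semicircle law on $[-1,1]$ therefore gives $\mathbb E_1\Lambda-\mathbb E_0\Lambda\ge4c_2k$ for a constant $c_2>0$. Set $\vartheta=\mathbb E_0\Lambda+2c_2k$. Result 5(i) then gives property 2.

Under $\mathbb P_0$, with probability at least $1/4$ the matrix is handled, $\|S\|\le2$ and $\Lambda\le\mathbb E_0\Lambda+c_2k$. Averaging over seeds and choosing the best of the $2^b$ strings gives property 1.

For property 3 we may assume that the queries are orthonormal. By rotational invariance, given the past, the compression of $S$ to the complement of the earlier queries is a fresh Gaussian block with the same shift. The only new part of an answer $Sx$ whose law depends on the shift is $x^TSx$. It is normal with variance $1/(2n)$ and mean $0$ or $k/n$. Each query thus contributes a factor $e^{2k^2/n}$ to $\mathbb E_1\mathcal L^2$. Now (19) proves (a).

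**Case (b).** Let $S_0$ be a diagonal matrix in which each multiple of $\epsilon/11$ in $(-1,1)$ occurs $\lceil\mu\epsilon n\rceil$ times. Append one zero if needed to make $n-n_0$ even, where $n_0$ is the size of $S_0$. Then $n_0\le46\mu n+1$, and $2d:=n-n_0\ge n/2$. Put

$$S=S_0\oplus(2P-I_{2d}),$$

where $P$ is a uniformly random orthogonal projector, of rank $d$ under $\mathbb P_0$ and of rank $d+k$ under $\mathbb P_1$. These matrices are $(\mu,\epsilon)$-gapless. A product with any function of $S$ takes one product with $P$, and we count the latter.

Let $\varphi$ equal $1$ on $(-\infty,-1/2]$ and $2$ on $[1/2,\infty)$, and be linear in between. Then $\log\det\varphi(S)$ is constant under each law, and is larger by $k\log2$ under $\mathbb P_1$.

We correct $\bar U$ so that only the $n_0$ interior eigenvalues contribute to $\Delta$. Let $\Pi_\pm$ be the eigenprojectors of $S$ at $\pm1$, and let $\bar\Pi_\pm=\mathbf 1\{\pm\bar S\ge1/2\}$. From (1), $\|(I-\bar\Pi_\pm)\Pi_\pm\|\le2\epsilon$. The projectors onto the ranges of $\bar\Pi_\pm\Pi_\pm$ are

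$$\tilde\Pi_\pm=\bar\Pi_\pm\Pi_\pm\sum_{i\ge0}(\Pi_\pm-\Pi_\pm\bar\Pi_\pm\Pi_\pm)^i\,\Pi_\pm\bar\Pi_\pm.$$

They are mutually orthogonal and within $2\epsilon$ of $\Pi_\pm$. Let $\Pi_0$ and $\tilde\Pi_0$ complete the two families to the identity, and put $Z=\sum_{\alpha\in\{+,-,0\}}\tilde\Pi_\alpha\Pi_\alpha$. Then $\|Z-I\|\le8\epsilon$ and $Z\Pi_\alpha=\tilde\Pi_\alpha Z$. The polar factor $V=Z(Z^TZ)^{-1/2}$ satisfies the same intertwining relations, and $\|V-I\|=O(\epsilon)$.

Set $U=V^T\bar U$. Truncate the series above, and the series for $(Z^TZ)^{-1/2}$, after $O(\log n)$ terms. This gives procedures $\mathcal E,\mathcal D$ for $U^T,U$ with relative error at most $n^{-4}$, and $q'=O((q+1)\log^2n)$.

The matrix $UDU^T=\varphi(V^T\bar SV)$ agrees with $\varphi(S)$ on the ranges of $\Pi_\pm$. For any unit eigenvector $x$ of $S$ with eigenvalue $\lambda$, the Lipschitz property of $\varphi$ gives

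$$\|(\varphi(\lambda)I-\varphi(V^T\bar SV))x\|\le\|(\lambda I-V^T\bar SV)x\|=O(\epsilon).$$

We may therefore take $\Delta^2=C\epsilon^2n_0=O(\mu\epsilon^2n)$. Place $\vartheta$ halfway between the two log-determinants. Result 5 and the same averaging as before give properties 1 and 2.

For property 3 we may assume, as in [18], that each query $x$ is a unit vector orthogonal to all earlier queries and answers. After $i$ queries, these almost surely span an invariant space of dimension $2i$ on which $P$ has rank $i$. On its complement, $P$ is again uniform.

The next answer is $Bx+\sqrt{B(1-B)}\,x'$, where the direction $x'$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. With $a=(d-i)/2$, the number $B$ has law $\mathrm{Beta}(a,a)$ or $\mathrm{Beta}(a+k/2,a-k/2)$, respectively. This query contributes the factor

$$\left(\frac{\Gamma(a+k/2)\,\Gamma(a-k/2)}{\Gamma(a)^2}\right)^2\le e^{Ck^2/n}$$

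to $\mathbb E_1\mathcal L^2$. Here we used $a-k/2\ge d/8$ for small $c_0$, and $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. Now (19) proves (b). ∎

Results 4 and 6(b) determine the optimal number of products for the gapless class. Suppose that $\epsilon\le\epsilon_0$, $\mu\le1/100$, $\mu\epsilon n\ge\log^{C_0}n$, and

$$\epsilon^{-1}\log^Cn\le b\le(\mu\epsilon^2n)^2.$$

Then the least possible value of $q+1$ is $1/(\mu\epsilon^2)$, up to powers of $\log n$. In particular, the dependence on the density of the spectrum cannot be removed.

## V. Applications

### A. Random symmetric matrices

Consider the Gaussian matrix of Result 6(a), which up to scale is the indefinite test matrix of [1]. Let $n^{-1/3}\le\epsilon\le\epsilon_0$, and apply Result 4 to $S/(1+n^{-1/2})$ with accuracy $\epsilon/2$.

By eigenvalue rigidity [25], with probability tending to one this matrix has norm at most $1$, and its eigenvalue counts are within $n^{o(1)}$ of the semicircle prediction. So $n_j$ is of order $nK^{-3/2}\min\{j,K+1-j\}^{1/2}$. It follows that $\max_in_i=O(n/K)$ and $\sum_j1/n_j=O(K^2/n)$, and (12) gives $R=O(K^2\log K)$.

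Thus $\tilde O(1/\epsilon^2)$ products suffice. By Result 6(a), order $1/\epsilon^2$ products are necessary even with $\epsilon^4n^2$ stored bits.

### B. Application: fast Fourier transforms on random regular graphs

Isolated extreme eigenvalues can be removed with ordinary Householder reflectors, as in the partial eigendecomposition of [1]. Each one costs $O(n)$ stored numbers and $O(n)$ operations per product. Result 4 is then applied to the remaining block, rescaled to $[-1,1]$.

Fix $\epsilon$ and a degree $d\ge3$, and take the adjacency matrix of a uniformly random $d$-regular graph. One reflector removes the constant eigenvector. With probability tending to one, the other eigenvalues have magnitude at most $2\sqrt{d-1}+o(1)$ [26]. Their distribution converges to a density that is positive on $(-2\sqrt{d-1},2\sqrt{d-1})$ [27].

Every $n_j$ is therefore a positive fraction of $n$. These graphs have an orthonormal Fourier transform with 2-norm error $\epsilon$ that is applied in $\tilde O(n)$ operations, although they have no small separators.

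## VI. Conclusions

For a symmetric matrix whose spectrum has no gaps, a few block Householder reflectors per spectral band turn a fast random basis into an approximate eigenbasis. The error is controlled in the 2-norm. In the parameter and storage ranges of Section IV, the number of products, $1/(\mu\epsilon^2)$, is optimal up to powers of $\log n$.

The results are asymptotic. We have not optimized the logarithmic factors or analyzed rounding errors, and the lower bounds concern algorithms that reach $S$ only through products and stored bits. We do not know whether the extra factor $1/\epsilon$ in the remaining arithmetic can be removed.

## References

[1] C. Rusu, "Approximate eigenvalue decompositions of linear transformations with a few Householder reflectors," arXiv:1811.07624, 2018.

[2] L. Le Magoarou, R. Gribonval, and N. Tremblay, "Approximate fast graph Fourier transforms via multi-layer sparse approximations," arXiv:1612.04542, 2016.

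[3] C. Rusu and L. Rosasco, "Constructing fast approximate eigenspaces with application to the fast graph Fourier transforms," arXiv:2002.09723, 2020.

[4] T. Frerix and J. Bruna, "Approximating orthogonal matrices with effective Givens factorization," arXiv:1905.05796, 2019.

[5] P. G. Beckman, S. F. Potter, and M. O'Neil, "A butterfly-accelerated manifold harmonic transform," arXiv:2605.21828, 2026.

[6] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," arXiv:1912.08805, 2019.

[7] R. Shah, "Fast Hermitian diagonalization with nearly optimal precision," arXiv:2408.09880, 2024.

[8] V. Braverman, A. Krishnan, and C. Musco, "Sublinear time spectral density estimation," in *Proc. STOC*, 2022.

[9] R. Schreiber and B. Parlett, "Block reflectors: Theory and computation," *SIAM J. Numer. Anal.*, vol. 25, 1988.

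[10] P. Deift, T. Nanda, and C. Tomei, "Ordinary differential equations and the symmetric eigenvalue problem," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[11] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[12] L. Lin, J. Lu, L. Ying, and W. E, "Pole-based approximation of the Fermi–Dirac function," *Chin. Ann. Math. Ser. B*, vol. 30, 2009.

[13] N. Ailon and B. Chazelle, "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, vol. 39, 2009.

[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] L. Robert and L. Santiago, "Classification of C\*-homomorphisms from $C_0(0,1]$ to a C\*-algebra," *J. Funct. Anal.*, vol. 258, 2010.

[16] C. Jarzynski, "Nonequilibrium equality for free energy differences," *Phys. Rev. Lett.*, vol. 78, 1997.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," arXiv:1804.01221, 2018.

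[18] W. Swartworth and D. P. Woodruff, "Optimal eigenvalue approximation via sketching," arXiv:2304.09281, 2023.

[19] S. Aaronson, "Limitations of quantum advice and one-way communication," *Theory of Computing*, vol. 1, 2005.

[20] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[21] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[22] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, 2007.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[24] V. H. de la Peña and S. J. Montgomery-Smith, "Decoupling inequalities for the tail probabilities of multivariate U-statistics," *Ann. Probab.*, vol. 23, 1995.

[25] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Adv. Math.*, vol. 229, 2012.

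[26] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[27] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.
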